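# A finite characterization of K-matrices in lineality or recession dimension less than three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $n\times n$ matrix $M$, let $\ell$ be the dimension of the largest subspace in the cone spanned by the columns of $(I,-M)$, and let $\kappa$ be the dimension of the cone $\{z\ge 0 : Mz\ge 0\}$. The K-matrices ($Q_0$-matrices) with $\min(\ell,\kappa)\le 2$ are characterized in every order $n$, without nondegeneracy assumptions, both by rank conditions and by a test set of $O(n^3)$ vectors. For rational $M$ the rank conditions can be checked in polynomial time. The bound is sharp: for each fixed pair $\ell,\kappa\ge3$, recognition is coNP-hard. Solving a feasible linear complementarity problem with a K-matrix and rational data takes polynomial time if $\ell\le1$, and is PPAD-hard for each fixed pair $\ell\ge2$, $\kappa\ge1$.

*Key words:* Linear complementarity problem, K-matrix, $Q_0$-matrix, test set, computational complexity.

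## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,M)$ asks for $w,z\in\mathbb R^n$ with

$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0 .$$

The columns of $A=(I,-M)$ are called *generators*, and $C(D)$ is the cone spanned by the columns of a matrix $D$. A vector $q$ is *feasible* if $q\in C(A)$. It is *covered* if $(q,M)$ has a solution, that is, if it lies in one of the $2^n$ complementary cones. $M$ is a *K-matrix*, or $Q_0$-matrix, if every feasible vector is covered, and a *Q-matrix* if every vector is covered.

Many sufficient conditions for the K property are known, among them those of Eaves [6] and Mangasarian [11]. Exact conditions are rarer. Aganagic and Cottle [1] treated matrices with nonnegative principal minors. Doverspike and Lemke [5], whose work is the closest to ours, found a labelling requirement on the faces of $C(A)$ which is necessary, and which is sufficient under further restrictions and nondegeneracy assumptions. For Q-matrices there are finite tests that are not polynomial [4, 13], and an explicit description in order three [10].

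Fredricksen, Watson and Murty [8] asked for practical characterizations of K-matrices of two types: by linear algebraic conditions, and by a finite test set of vectors $q$. They gave test sets for $n\le3$. We obtain characterizations of both types in every order, by restricting one of two other dimensions in place of $n$.

The *lineality* $\ell$ of $M$ is the dimension of $L=C(A)\cap -C(A)$. The *recession dimension* $\kappa$ is the dimension of $\{z\ge0: Mz\ge0\}$, the recession cone of every nonempty feasible region. Both are at most $n$. When $\ell=n$ every vector is feasible, and the K and Q properties coincide.

We show that K-matrices can be recognized in polynomial time if $\min(\ell,\kappa)\le2$, and that recognition is coNP-hard for every other fixed pair $(\ell,\kappa)$. The positive result covers all matrices with $\ell<n$ outside an algebraic set of codimension at least three. It does not cover Q-matrices of order three or more.

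Section 2 factors out $L$ and defines the test vectors. Section 3 contains the two characterizations, Section 4 the hardness theorem, and Section 5 the results on finding solutions.

Statements about running time refer to rational data. Standard facts on polyhedra and encoding lengths [15] are used without comment. We write $t^+=\max(t,0)$ and $t^-=(-t)^+$.

## 2. The reduced cone

Number the generators $A_1,\dots,A_{2n}$, and let $e^*$ be the index complementary to $e$. Put $\Lambda=\{e: A_e\in L\}$. Then $L=C(A_\Lambda)$, and $e\in\Lambda$ iff $x_e>0$ for some $x\ge0$ with $Ax=0$. In particular the generators in $\Lambda$ have a strictly positive dependence, and

$$|\Lambda|=\ell+\kappa. \tag{1}$$

**Definition.** Let $E=\{e: e\notin\Lambda\text{ or }e^*\in\Lambda\}$. An index $e$ with $e^*\in\Lambda$ is *labelled*, and its *label* is $a_e=A_{e^*}\in L$. The other elements of $E$ form complementary pairs disjoint from $\Lambda$, called *blocks*. The number of blocks contained in $F\subset E$ is $b(F)$.

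A label is a generator in $L$ that may be used when the corresponding variable vanishes. For $G\subset E$, let $Z(G)$ be the cone spanned by the labels of the labelled elements outside $G$. Call $G$ *admissible* if it contains no block. A vector $x\in\mathbb R^E$ is admissible if it is nonnegative and has admissible support, and $Z(x)$ means $Z(\operatorname{supp}x)$.

Let $\alpha=\{i\le n: i,i^*\in\Lambda\}$. For $e\in E$ define $\bar A_e\in(\mathbb R^n/L)\oplus\mathbb R^\alpha$ as follows. If $e\notin\Lambda$, it is the class of $A_e$. If $e\in\{i,i^*\}$ with $i\in\alpha$, it is the $i$th unit vector of $\mathbb R^\alpha$.

These vectors are nonzero and span a pointed cone of full dimension. Fix a linear functional $\varphi_0$ that is positive on all of them. Since $|E|=n+b(E)+|\alpha|$, the kernel $N\subset\mathbb R^E$ of $\bar A$ satisfies

$$\dim N=b(E)+\ell. \tag{2}$$

Write $\hat Ax=\sum_{e\notin\Lambda}x_eA_e$. Every feasible vector has the form $\hat Ax^0+u$, where $u\in L$, $x^0\ge0$, and $x^0$ is positive on $E\cap\Lambda$.

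**Lemma 1.** *Let $q=\hat Ax^0+u$ with $x^0\ge0$ and $u\in L$. If $q$ is covered, there is an admissible $x$ with*

$$\bar Ax=\bar Ax^0,\qquad q-\hat Ax\in Z(x). \tag{3}$$

*The converse holds if $x^0$ is positive on $E\cap\Lambda$.*

**Proof.** Let $x'=(w,z)$ solve $(q,M)$. Put $x_e=x'_e$ for $e\notin\Lambda$. For $i\in\alpha$ choose $e\in\{i,i^*\}$ with $x'_{e^*}=0$, and put $x_e=x^0_e+x^0_{e^*}$ and $x_{e^*}=0$. Then (3) holds.

Conversely, (3) writes $q$ as a nonnegative combination of generators. Both members of a complementary pair could occur only for $i\in\alpha$, and only if $x_i=x_{i^*}=0$. This is excluded by $x_i+x_{i^*}=x^0_i+x^0_{i^*}>0$. □

**Definition.** A *face* is a set $F=\{e\in E:\varphi(\bar A_e)=0\}$, where $\varphi$ is a linear functional nonnegative on $C(\bar A)$. A face is *closed* if it contains every block that it meets. The smallest closed face containing $W\subset E$ is $\operatorname{cl}W$.

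The sets $\emptyset$ and $E$ are closed faces, and so are intersections of closed faces. One computes $\operatorname{cl}W$ in polynomial time by alternately completing blocks and passing, by linear programming, to the smallest face containing the current set. Note that if $F$ is a face, $x\ge0$ and $\bar Ax\in C(\bar A_F)$, then $x$ is supported on $F$.

Let $N_F$ be the space of vectors of $N$ supported on $F$, and let $\operatorname{rk}F=\operatorname{rank}\bar A_F=|F|-\dim N_F$. A subset $G\subset F$ *spans* $F$ if $\operatorname{rk}G=\operatorname{rk}F$. The *surplus* of $W\subset E$ is

$$s(W)=\dim N_{\operatorname{cl}W}-b(\operatorname{cl}W).$$

**Lemma 2.** *If $G$ spans $F$, and $N'\subset N$ is a subspace supported on $U$, then $\dim(N'+N_F)\ge\dim N'+|F\setminus(G\cup U)|$.*

**Proof.** For each $e\in F\setminus G$, some vector of $N_F$ equals 1 at $e$ and 0 on the rest of $F\setminus G$. Those with $e\notin U$ are independent modulo $N'$. □

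Now let $F'\subset F$ be closed faces and $u\in L$. List $F$ as $e_1,\dots,e_m$ with the elements of $F'$ last. Let $x(t)$ equal $t^k$ at $e_k$ and 0 outside $F$, and put

$$q(t)=\hat Ax(t)+t^{m+1}u .$$

Membership of $q(t)$ in a complementary cone depends on the signs of finitely many polynomials in $t$. So there is $t_0\ge1$ such that $q(t)$ is covered for all $t\ge t_0$ or for no $t\ge t_0$. For rational data, Cauchy's root bound supplies a $t_0$ of polynomial length. The feasible vector $q(F',F,u)=q(t_0)$ is a *test vector*.

**Lemma 3.** *If $q(F',F,u)$ is covered, there is an admissible $G\subset F$ such that $G$ spans $F$, $G\cap F'$ spans $F'$, and $u\in Z(G)$.*

**Proof.** Lemma 1 gives an admissible $x^t$ for each $t\ge t_0$. Along some sequence $t\to\infty$ its support is a fixed set $G\subset F$. Applying $\varphi_0$ shows that $x^t=O(t^m)$. Dividing the second relation in (3) by $t^{m+1}$ therefore gives $u\in Z(G)$.

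A functional vanishing on $\bar A_G$ vanishes on $\bar Ax(t)$ for infinitely many $t$, hence on $\bar A_F$. So $G$ spans $F$.

Let $x'(t)$ be the part of $x(t)$ on $F'$, and let $\psi\ge0$ be one of finitely many inequalities defining $C(\bar A_G)$. The polynomial $\psi(\bar Ax(t))$ is zero or has positive leading coefficient. The same is true of $\psi(\bar Ax'(t))$, which consists of its terms above a certain degree. Hence for large $t$ the vector $\bar Ax'(t)$ lies in $C(\bar A_G)$, and therefore in $C(\bar A_{G\cap F'})$. As before, $G\cap F'$ spans $F'$. □

## 3. Two-dimensional theorems

We begin with a covering lemma for polygons. Consider a finite family of inequalities $g_\lambda(p)+c_\lambda\ge0$, with $g_\lambda$ linear, each carrying a vector $a_\lambda$ as its label. For a set $X$, let $d(X)$ be the dimension of the largest subspace in the cone spanned by $\{g_\lambda:a_\lambda\in X\}$. Half-planes are closed and have 0 on their boundary.

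**Lemma 4.** *Let the inequalities define a nonempty bounded set $P\subset\mathbb R^2$, and let the labels lie in $\mathbb R^2$. Suppose that*

$$d(H\cap H')+d(H\cup H')\le2 \tag{4}$$

*for all half-planes with $H'\ne-H$. Then for every continuous $f:P\to\mathbb R^2$ there is a point $p\in P$ such that $f(p)$ lies in the cone spanned by the labels of the inequalities tight at $p$.*

**Proof.** We may assume that $P$ has interior points. Otherwise extend $f$ continuously, add $\eta>0$ to each $c_\lambda$, and take a limit as $\eta\to0$.

The $g_\lambda$ positively span the plane, since $P$ is bounded. Taking $H=H'$ in (4) shows:

($*$) If some of the $g_\lambda$ positively span the plane, their labels do not lie in a half-plane.

First we show that $g_\lambda\ne0$ implies $a_\lambda\ne0$. Suppose $a_\lambda=0$, and write $-g_\lambda$ as a positive combination of one or two independent $g_\mu$. If there are two, ($*$) fails. If there is one, choose a wedge $H\cap H'$ with $a_\mu$ on its boundary, so thin that the interior of the opposite wedge contains no label. Then $d(H\cap H')\ge1$ and $d(H\cup H')=2$, contrary to (4).

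Now suppose the conclusion fails. For each $p$ there is a vector $y$ with $y^Tf(p)<0$ and $y^Ta_\lambda\ge0$ for all $\lambda$ tight at $p$. The same $y$ works near $p$. A partition of unity gives a continuous, nowhere zero $y(p)$ with these properties. Since $P$ is convex, $y(p)$ has a continuous polar angle $\theta(p)\in\mathbb R$.

Choose one defining inequality $\lambda$ for each edge of $P$. Its label has a polar angle $\omega_\lambda\in\mathbb R$ with $|\theta-\omega_\lambda|\le\pi/2$ along the whole edge. Thus the values of $\omega$ on adjacent edges differ by at most $\pi$.

Call a set $T$ of edges *good* if its normals $g_\lambda$ positively span the plane, and $\omega$ differs by at most $\pi$ on members that are consecutive in the circular order of $T$. The set of all edges is good. Take a minimal good $T$, and let $j$ maximize and $j'$ minimize $\omega$ on it. By ($*$), $\omega_j-\omega_{j'}>\pi$, so $j$ and $j'$ are distinct and not consecutive.

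The neighbours of $j$ have values in $[\omega_j-\pi,\omega_j]$. By minimality, the normals of $T\setminus\{j\}$ therefore fail to span positively. So the two angular gaps on either side of $g_j$ total at least $\pi$. The same holds at $g_{j'}$, and these four gaps are distinct. It follows that $T$ is $(j,k,j',l)$ in circular order, with $g_k$ and $g_l$ oppositely directed.

Let $H$ and $H'$ be the half-planes with angles $[\omega_j-\pi,\omega_j]$ and $[\omega_{j'},\omega_{j'}+\pi]$. Then $a_k,a_l\in H\cap H'$, and all four labels lie in $H\cup H'$. The left side of (4) is at least 3, so $H'=-H$. But then all four labels lie on the common boundary line, contrary to ($*$). □

For a nonzero linear functional $y$ on $L$ put

$$W_y=\{e\text{ labelled}: y(a_e)>0\}.$$

Call $y,y'$ *compatible* if $y(u)>0$ and $y'(u)>0$ for some $u\in L$. This includes the case $y=y'$. If $\ell\le2$, compatible functionals give only $O(n^2)$ pairs $(W_y,W_{y'})$. A representative $(y,y',u)$ of each is found by listing the rays and sectors cut out by the equations $y(a_e)=0$.

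We shall use Rado's theorem [14]. It says that finitely many subspaces have linearly independent representatives iff any $k$ of them span at least $k$ dimensions, for every $k$. The representatives may be taken from prescribed bases, and can then be found in polynomial time by matroid intersection [7].

**Theorem 1.** *Let $\ell\le2$. The following are equivalent.*

(i) *$M$ is a K-matrix.*

(ii) *The following $O(n^2)$ vectors are covered: $q(\operatorname{cl}B,\operatorname{cl}B,0)$ for each block $B$, and $q(\operatorname{cl}(W_y\cap W_{y'}),\operatorname{cl}(W_y\cup W_{y'}),u)$ for each representative $(y,y',u)$.*

(iii) *For each block $B$, an admissible set spans $\operatorname{cl}B$; and for all compatible $y,y'$,*

$$s(W_y\cup W_{y'})+s(W_y\cap W_{y'})\ge2. \tag{5}$$

**Proof.** Clearly (i) implies (ii).

Assume (ii). Lemma 3 gives the first part of (iii). For a test vector of the second kind, the set $G$ of Lemma 3 omits an element of $W_y$ and an element of $W_{y'}$, because $u\in Z(G)$. It also omits an element of every block. Since $\dim N_F\ge|F\setminus G|$, and likewise for $F'$, the left side of (5) is at least

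$$|(W_y\cup W_{y'})\setminus G|+|(W_y\cap W_{y'})\setminus G|=|W_y\setminus G|+|W_{y'}\setminus G|\ge2 .$$

This argument shows that (iii) is necessary for every $\ell$.

Assume (iii). Let $q=\hat Ax^0+u$ be feasible, with $x^0\ge0$ positive on $E\cap\Lambda$. We relax the blocks slightly, eliminate them, and are left with a polytope in dimension $\ell$.

For small $\varepsilon>0$ define a symmetric matrix $S$ by $(Sx)_e=x_e+\varepsilon x_{e^*}$ for $e$ in a block, and $(Sx)_e=x_e$ for labelled $e$. If $\lambda\ge0$, then $S\lambda\ge\lambda$, and the zero set of $S\lambda$ contains every block that it meets. The polyhedron

$$Q_\varepsilon=\{x\in x^0+N: Sx\ge0\}$$

contains $x^0$. It is bounded uniformly for small $\varepsilon$. Indeed, with $c_e=\varphi_0(\bar A_e)$ we have $(S^{-1}c)^TSx=c^Tx^0$ on $Q_\varepsilon$, and $S^{-1}c\to c>0$ as $\varepsilon\to0$.

*Step 1.* We find vectors $v^B\in N_{\operatorname{cl}B}$, one for each block $B$, such that

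(a) $(Sv^B)_e\ge0$ for $e\notin B$;

(b) for each closed face $F$, the $v^B$ with $B\not\subset F$ are independent modulo $N_F$.

Let $O_B$ be the open set of $v\in N_{\operatorname{cl}B}$ with $Sv$ positive on $(\operatorname{cl}B)\setminus B$. Its members satisfy (a). Suppose it is empty. By Gordan's theorem there is a nonzero $\lambda\ge0$, supported on $(\operatorname{cl}B)\setminus B$, with $S\lambda\perp N_{\operatorname{cl}B}$. Then $(S\lambda)_e=\varphi(\bar A_e)$ on $\operatorname{cl}B$ for some functional $\varphi$. Add to $\varphi$ a large multiple of a functional defining $\operatorname{cl}B$. The result defines a smaller closed face containing $B$, a contradiction. So $O_B\ne\emptyset$.

Next let $F$ be closed, and let $B_1,\dots,B_k$ be blocks outside $F$. Add the spaces $N_{\operatorname{cl}B_j}$ to $N_F$ one at a time. By (iii) and Lemma 2, each addition raises the dimension by at least the number of blocks of $\operatorname{cl}B_j$ that lie in none of the previous faces. The total increase is at least $k$.

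By Rado's theorem, (b) can be satisfied for this $F$. The tuples in $\prod_BN_{\operatorname{cl}B}$ that violate it therefore form a proper algebraic set. Finitely many such sets cannot cover $\prod_BO_B$, which completes Step 1.

Let $V$ be the span of the $v^B$. By (b) and (2),

$$\dim V=b(E),\qquad \dim N-\dim(N_{\operatorname{cl}W}+V)\le\ell-s(W)\quad(W\subset E). \tag{6}$$

*Step 2.* Choose a complement $U$ of $V$ in $N$, so that $\dim U=\ell$. Let $P$ be the set of $p\in U$ for which the system

$$S\Big(x^0+p+\sum_Bt_Bv^B\Big)\ge0 \tag{7}$$

has a solution $t$. It is a nonempty polytope.

We use the lattice argument familiar from Z-matrices (see [3, 11]). By (a), each inequality of (7) has at most one negative coefficient in $t$. For $p\in P$ the compact solution set is thus closed under componentwise maxima, and has a greatest element $t(p)$. Each coordinate of $t(p)$ is the value of a parametric linear program, so it is continuous and piecewise linear on $P$.

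Put $x(p)=x^0+p+\sum_B t_B(p)v^B$. Then $Sx(p)$ is admissible. For if it were positive on a block $B$, then $t_B$ could be increased, by (a).

By Farkas' lemma, $P$ is defined by the inequalities $g_\lambda(p)+\lambda^TSx^0\ge0$, where $g_\lambda(p)=\lambda^TSp$ and $\lambda$ runs over the extreme rays of

$$\{\lambda\ge0:\lambda^TSv^B=0\text{ for all }B\}.$$

Suppose exactly $k$ of the vectors $Sv^B$ are not identically zero on the support of an extreme ray $\lambda$. The support then has at most $k+1$ elements, and by (a) it meets each of the $k$ corresponding blocks. So it contains at most one labelled element. Let $a_\lambda$ be the label of that element, or 0 if there is none. If inequality $\lambda$ is tight at $p$, then $Sx(p)$ vanishes on $\operatorname{supp}\lambda$, and so $a_\lambda\in Z(Sx(p))$.

*Step 3.* Let $0\in X\subset L$ and $W=\{e\text{ labelled}:a_e\notin X\}$. We claim that

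$$d(X)\le\ell-s(W). \tag{8}$$

Let $D$ be the set of $\lambda$ with $a_\lambda\in X$ for which $g_\lambda$ lies in the subspace defining $d(X)$. These $g_\lambda$ span that subspace and have a strictly positive dependence. The corresponding combination $\hat\lambda$ of the $\lambda\in D$ satisfies $S\hat\lambda\perp N$.

The zero set of $S\hat\lambda$ is therefore a closed face, and it contains $W$. So each $\lambda\in D$ vanishes on $\operatorname{cl}W$, and the functional $\lambda^TS$ vanishes on $N_{\operatorname{cl}W}+V$. Now (8) follows from (6).

*Step 4.* The function $f(p)=q-\hat Ax(p)$ is continuous and takes values in $L$. We claim that $f(p)\in Z(Sx(p))$ for some $p\in P$.

Case 1. $\ell=0$. Then $f=0$.

Case 2. $\ell=1$. By (5) with $y=y'$ and (8), $d(X)=0$ for both closed half-lines $X$ of $L$. At the two ends of the interval $P$, which may coincide, there are tight inequalities with oppositely directed nonzero $g_\lambda$. Their labels must be nonzero and oppositely directed. If neither end satisfies the claim, $f$ has opposite signs at the two ends, and vanishes between them.

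Case 3. $\ell=2$. Apply (5) and (8) with $H=\{y\le0\}$ and $H'=\{y'\le0\}$. This gives (4), and Lemma 4 proves the claim.

For each small $\varepsilon$ we now have $x^\varepsilon\in Q_\varepsilon$ with $Sx^\varepsilon$ admissible and $q-\hat Ax^\varepsilon\in Z(Sx^\varepsilon)$. Let $\varepsilon\to0$ along a sequence on which $x^\varepsilon$ converges and the support of $Sx^\varepsilon$ is constant. The limit is admissible and satisfies (3). By Lemma 1, $q$ is covered. □

We turn to small $\kappa$, with $\ell$ arbitrary. If $\kappa=0$, then $\Lambda=\emptyset$ and Theorem 1 applies.

Let $\kappa\in\{1,2\}$. The nonnegative dependences $\sum_er_ea_e=0$ among the labels form a pointed cone of dimension $\kappa$. Its extreme rays $r^1,\dots,r^\kappa$ are a basis for all dependences among the labels, and their sum is strictly positive. Put

$$D_j=\{e\text{ labelled}: r^k_e=0\text{ for all }k\ne j\}.$$

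These sets are nonempty and disjoint. For $\kappa=1$, $D_1$ consists of all labelled elements. A *transversal* $J$ consists of one element from each $D_j$.

**Theorem 2.** *Let $\kappa\in\{1,2\}$. Then $M$ is a K-matrix iff both of the following hold.*

(i) *For each transversal $J$ and each $e\in E$, the face $\operatorname{cl}\{e\}$ is spanned by an admissible set whose labelled elements lie in $J$.*

(ii) *If $\kappa=2$ and $F_0=\operatorname{cl}(D_1\cup D_2)$ omits a labelled element, then $\operatorname{rk}F_0\le b(F_0)+1$.*

*Equivalently, the $O(n^3)$ test vectors constructed in the proof are covered.*

**Proof.** We first construct test vectors whose covering implies (i) and (ii).

For (i) use $q(\operatorname{cl}\{e\},\operatorname{cl}\{e\},u_J)$, where $u_J$ is the sum of the labels of the labelled elements outside $J$. Any other nonnegative representation of $u_J$ by labels differs from this one by some $\sum\rho_jr^j$. The coordinates in $J$ force $\rho_j\ge0$. So every representation is positive outside $J$, and Lemma 3 gives (i).

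For (ii) choose a labelled $e_0\notin F_0$ and elements $e_j\in D_j$. Scale $r^j$ so that $r^j_{e_j}=1$. Let $\mu^0$ equal 0 at $e_0$, 1 at $e_1$ and $e_2$, and $1+r^1_e+r^2_e$ at every other labelled $e$. Use the test vector $q(F_0,F_0,\sum\mu^0_ea_e)$.

If $\mu=\mu^0+\rho_1r^1+\rho_2r^2\ge0$, then $\rho_1,\rho_2\ge-1$, so $\mu$ is positive outside $\{e_0,e_1,e_2\}$. It cannot vanish at both $e_1$ and $e_2$, for then $\mu_{e_0}<0$. Hence the set $G$ of Lemma 3 has at most one labelled element, and (ii) follows.

It remains to show that (i) and (ii) imply the K property. Let $F'\subset F$ be closed faces and $J$ a transversal. Add the spaces $N_{\operatorname{cl}\{e\}}$, $e\in F$, to $N_{F'}$ one at a time. By (i) and Lemma 2, each new block and each new labelled element outside $J$ contributes at least one dimension. Since $\operatorname{rk}F=|F|-\dim N_F$, this gives

$$\operatorname{rk}F-b(F)\le\operatorname{rk}F'-b(F')+|J\cap(F\setminus F')|. \tag{9}$$

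For any face $F$, let $\Delta_F$ be the simplicial complex with a vertex $j$ for each $D_j\subset F$. It also has the edge $\{1,2\}$ if $\kappa=2$ and $F$ contains all labelled elements. Let $\Sigma_F$ be the join of $\Delta_F$ with the discrete sets $B\cap F$, over all blocks $B$. These complexes increase with $F$.

For $F\ne\emptyset$, the complex $\Sigma_F$ is contractible or is a sphere of dimension at least $\operatorname{rk}F-1$:

Case 1. $F$ is not closed, or $\Delta_F$ is a point or an edge. Then $\Sigma_F$ is a cone.

Case 2. $F$ is closed and $\Delta_F$ is empty. Then $\Sigma_F$ is a sphere of dimension $b(F)-1$. Apply (9) with $F'=\emptyset$ and $J$ disjoint from $F$.

Case 3. $F$ is closed and $\Delta_F$ consists of two points. Then $\Sigma_F$ is a sphere of dimension $b(F)$. Apply (ii) and (9) with $F'=F_0$.

Let $\Pi=\{p\in C(\bar A):\varphi_0(p)=1\}$. Its face $\Pi_F=\Pi\cap C(\bar A_F)$ has dimension $\operatorname{rk}F-1$. Extending over faces in order of dimension, as in topological proofs of Hall's theorem [2], we obtain a continuous map $\sigma:\Pi\to\Sigma_E$ with $\sigma(\Pi_F)\subset\Sigma_F$. The barycentric coordinates of $\sigma(p)$ are weights on block elements together with weights $c_1(p),\dots,c_\kappa(p)$.

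Choose $\mu(u)$ linear in $u\in L$ with $\sum\mu_e(u)a_e=u$. Define $X(p,u)\in\mathbb R^E$ as follows. On blocks it equals the weights of $\sigma(p)$. On the labelled elements it is the minimizer of

$$\mu(u)^Tx+\tfrac12\|x\|^2\quad\text{subject to}\quad x\ge0,\quad (r^j)^Tx=c_j(p)\ \ (j\le\kappa).$$

The feasible sets are nonempty and uniformly bounded. By Hoffman's bound they vary continuously with $c$. So $X$ is continuous and bounded. It is nonzero and admissible, and it is supported on $F$ when $p\in\Pi_F$.

By the optimality conditions, some vector $\mu(u)+x+\sum\rho_jr^j$ is nonnegative and complementary to the minimizer $x$. Hence, summing over labelled $e$,

$$u+\sum_eX_ea_e\in Z(X). \tag{10}$$

Put $\tilde X=X/\varphi_0(\bar AX)$. Let $q\in\hat Ax^0+L$, where $x^0>0$ and $p^0=\bar Ax^0\in\Pi$. Then $p^0$ is in the relative interior of $\Pi$. With $\pi_L$ a linear projection onto $L$, define

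$$\Psi(p,u)=\Big(\bar A\tilde X,\ \ u+\sum_eX_ea_e-\pi_L(q-\hat A\tilde X)\Big).$$

The first component maps each face of $\Pi$ into itself. The second differs from $u$ by a bounded amount. So on the boundary of $\Pi$ times a large ball in $L$, the linear homotopy from $\Psi$ to the identity avoids $(p^0,0)$. By homotopy invariance of the degree, $\Psi$ takes the value $(p^0,0)$.

At such a point $q-\hat A\tilde X\in L$, and (10) shows that $\tilde X$ satisfies (3). Thus $q$ is covered. Positive multiples of these $q$ are dense in $C(A)$, and the covered set is a closed cone. □

**Theorem 3.** *For rational $M$ with $\min(\ell,\kappa)\le2$, the K property can be decided in polynomial time.*

**Proof.** Linear programming finds $\Lambda$, $\ell$, $\kappa$, the rays $r^j$ and the closures. There are polynomially many conditions in Theorem 1(iii) and Theorem 2. Each is either a rank computation or an intersection problem for a linear matroid and a partition matroid [7]. □

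The submatrix of $M$ with rows $\{i\le n:i\notin\Lambda\}$ and columns $\{i\le n:i^*\in\Lambda\}$ has nullity $\kappa$ and left nullity $n-\ell$. This is a condition of codimension $\kappa(n-\ell)$. The matrices with $\ell<n$ that Theorem 3 omits therefore lie in an algebraic set of codimension at least three.

## 4. Three-dimensional theorems

Two operations leave the K property unchanged.

The first is to append a zero row and column. This raises $\kappa$ by one and preserves $\ell$.

The second is to duplicate row and column $i$. The new problem is equivalent to the old one, with $z_i$ the sum of its two copies and $q_i$ the smaller of its two copies. If $i\in\Lambda$ and $i^*\notin\Lambda$, this preserves $\kappa$ and, by (1), raises $\ell$ by one.

**Theorem 4.** *For each fixed pair $\ell,\kappa\ge3$, recognizing K-matrices among the integer matrices with these parameters is coNP-hard.*

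**Proof.** It is NP-complete to decide whether a simple graph has a cut with more than $c$ edges [9]. Take such a graph on $k$ vertices and an integer $c\ge0$, and put $\theta=c+2$.

Use variables $z_1,\dots,z_4$, a variable $u_i$ for each vertex, and a variable $v_{ij}$ for each ordered pair of adjacent vertices. Define $M$ by giving their complementary variables:

$$\begin{aligned}
w_1&=q_1+z_1+z_2+\theta z_3-2z_4-\textstyle\sum v_{ij},\\
w_2&=q_2+2z_1+z_3-z_4,\\
w_3&=q_3+z_1-z_4,\\
w_4&=q_4-z_3-k\textstyle\sum u_i-\sum v_{ij},\\
w'_i&=q'_i+u_i-z_3,\\
w_{ij}&=q_{ij}+v_{ij}-u_i+u_j .
\end{aligned}$$

The coefficients of $z_1,z_2,z_4$ in the first three rows are adapted from a degenerate Q-matrix of Ghorbal and Kozaily [10].

For $q=0$, feasibility forces $z_3=0$, $u=0$ and $v=0$, while $z_1,z_2,z_4,w_1,w_2,w_3$ can all be positive. So $\ell=\kappa=3$. The two operations above, with $i=3$, give all larger pairs. We show that $M$ is a K-matrix iff every cut has at most $c$ edges.

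Fix $q$. Given $z_3=\zeta$, complementarity in the last two groups of rows forces

$$u_i(\zeta)=(\zeta-q'_i)^+,\qquad v_{ij}(\zeta)=(u_i(\zeta)-u_j(\zeta)-q_{ij})^+ .$$

Put

$$\psi(\zeta)=\zeta+k\sum u_i(\zeta)+\sum v_{ij}(\zeta),\qquad \phi(\zeta)=\theta\zeta-\sum v_{ij}(\zeta).$$

On an interval where all these functions are linear, let $T$ be the set of vertices for which $u_i$ has slope 1. The slope of $\sum v_{ij}$ lies between $-k|T|$ and the size $\operatorname{cut}(T)$ of the cut defined by $T$. Hence

$$\psi'\ge1,\qquad\phi'\ge\theta-\operatorname{cut}(T). \tag{11}$$

Any feasible point has $u\ge u(z_3)$ and $v_{ij}\ge v_{ij}(z_3)-(u_j-u_j(z_3))$. It follows that $q_4\ge\psi(z_3)\ge\psi(0)$. Conversely, if $q_4\ge\psi(0)$, then $q$ is feasible: take $z_3=z_4=0$ and $z_1$ large. So for feasible $q$ there is a unique $\rho\ge0$ with $\psi(\rho)=q_4$.

Nonnegativity and complementarity hold in pairs 3 and 4 when, for some $\tau\in\mathbb R$,

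$$w_3=\tau^-,\qquad z_3=\min(\tau^+,\rho),\qquad z_4=(\tau-\rho)^+ .$$

If $\rho>0$, there are no other possibilities. With $\beta=q_3$ and $\gamma=2q_3-q_2$, the first three rows become

$$z_1=\tau^-+(\tau-\rho)^+-\beta,\qquad w_2=2\tau^-+\tau^+-\gamma,$$

$$w_1-z_2=\xi(\tau):=q_1-q_3+\tau^--(\tau-\rho)^++\phi(z_3).$$

Call $\tau$ *allowed* if $z_1\ge0$ and $w_2\ge0$. An allowed $\tau$ yields a solution iff $\xi=0$, or $\xi>0$ and $z_1=0$, or $\xi<0$ and $w_2=0$. Note that $\xi\to+\infty$ as $\tau\to-\infty$, and $\xi\to-\infty$ as $\tau\to+\infty$.

Suppose every cut has at most $c$ edges. By (11), $\phi(\rho)-\phi(0)\ge2\rho$.

Case 1. $\beta\le0$ and $\gamma\le0$. Every $\tau$ is allowed, and $\xi$ has a zero.

Case 2. $\beta>0$ and $\gamma\le2\beta$. The half-line $\tau\le-\beta$ is allowed, and $z_1=0$ at its end. Either $\xi\ge0$ there, or $\xi$ vanishes on the half-line.

Case 3. $\gamma>0$, and either $\beta\le0$ or $\gamma\ge\rho+\beta$. The half-line $\tau\ge\gamma$ is allowed, and $w_2=0$ at its end. Either $\xi\le0$ there, or $\xi$ vanishes on the half-line.

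Case 4. $0<2\beta<\gamma<\rho+\beta$. Then $\beta<\rho$ and $\gamma<2\rho$. The allowed set consists of the half-lines $\tau\le-\gamma/2$ and $\tau\ge\rho+\beta$, and

$$\xi(\rho+\beta)-\xi(-\gamma/2)=\phi(\rho)-\phi(0)-\beta-\gamma/2. \tag{12}$$

This is positive, so $\xi$ vanishes on one of the half-lines.

Thus $M$ is a K-matrix.

Now suppose $\operatorname{cut}(T)>c$ for some $T$. Take $q'_i=0$ on $T$, $q'_i=1$ off $T$, $q_{ij}=0$ and $q_4=\psi(1)$. Then $\rho=1$ and $\phi(1)-\phi(0)=\theta-\operatorname{cut}(T)\le1$.

Choose $\beta=1/2$ and $\gamma=5/4$. We are in Case 4, but (12) is now negative. Choose $q_1$ so that $\xi(-5/8)>0>\xi(3/2)$. On the left half-line $\xi>0$ and $z_1>0$. On the right half-line $\xi<0$ and $w_2>0$. So this feasible $q$ is not covered. □

**Corollary.** *Unless NP = coNP, for no fixed pair $\ell,\kappa\ge3$ is there a polynomial-time algorithm that computes from $M$ a list of vectors which are all covered iff $M$ is a K-matrix.*

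**Proof.** A complementary cone containing each listed vector would be a certificate of the K property, verifiable in polynomial time. □

Counterexample to the sufficiency of Theorem 1(iii) for $\ell=3$. Omit the variables $u$ and $v$, so that

$$M_\theta=\begin{bmatrix}1&1&\theta&-2\\2&0&1&-1\\1&0&0&-1\\0&0&-1&0\end{bmatrix}.$$

The proof above shows that $M_2$ is a K-matrix, so it satisfies (iii). The labels and $\bar A$ do not depend on $\theta$, so $M_1$ satisfies (iii) as well. But for $M_1$ the feasible vector $q=(-1,-4,8,16)^T$ is not covered.

## 5. Computing solutions

For the problem of finding a solution, the dividing line lies between lineality one and two.

**Theorem 5.** *If $M$ is a rational K-matrix with $\ell\le1$, and $q$ is rational and feasible, then $(q,M)$ can be solved in polynomial time.*

**Proof.** There is an $\eta>0$ of polynomial length such that any complementary cone within distance $\eta$ of $q$ contains $q$. Follow the proof of Theorem 1. By the uniform bound on $Q_\varepsilon$, we can choose $\varepsilon$ of polynomial length so that $\|\hat A(Sx-x)\|\le\eta/2$ on $Q_\varepsilon$.

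Property (b) of Step 1 is needed only for $\emptyset$ and the at most two faces $\operatorname{cl}W_y$. Matroid intersection finds a suitable tuple $(v^B)$ for each of these faces. Linear programming finds a tuple in $\prod O_B$. Interpolate these tuples by a polynomial curve of degree at most three. Each of the independence conditions fails for at most $3n$ parameter values. So one of $9n+1$ values sufficiently close to the parameter of the last tuple satisfies all the requirements. These values can be taken of polynomial length.

The ends of $P$, and $x(p)$ for given $p$, are found by linear programming. The slopes of $f$ have polynomial length. So an end of $P$, or bisection as in Case 2 of Step 4, gives in polynomial time a point $p$ with $f(p)$ within $\eta/2$ of $Z(Sx(p))$.

As in Lemma 1, the set $\hat ASx(p)+Z(Sx(p))$ lies in a complementary cone that can be read off from the support of $Sx(p)$. This cone is within $\eta$ of $q$, so it contains $q$. One more linear program gives a solution. □

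**Theorem 6.** *For each fixed pair $\ell\ge2$, $\kappa\ge1$, it is PPAD-hard to solve $(q,M)$ for rational K-matrices $M$ with these parameters and rational feasible $q$.*

**Proof.** Mehta [12] proved that it is PPAD-hard to find a fixed point of a map $\Phi:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum, and multiplication by a constant. Clamping the inputs extends $\Phi$ to $\mathbb R^2$.

With one variable $u_j$ for each maximum gate, we can write

$$u=(Gu+Hx+h)^+,\qquad\Phi(x)=Rx+Tu+r,$$

where $G$ is strictly lower triangular. Using rapidly decreasing weights, as in [12], choose $p>0$ of polynomial length such that

$$p_i>2\sum_jp_j|G_{ji}|\quad\text{for all }i,\qquad 2\sum_jp_j|H_{jk}|<1\quad(k=1,2).$$

Define $M$, in the variables $z=(x,\mu,u)$, by

$$\begin{aligned}
w_x&=q_x+x-Rx-Tu+\mu(1,1)^T,\\
w_\mu&=q_\mu-x_1-x_2-p^Tu,\\
w_u&=q_u+u-Gu-Hx.
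\end{aligned}$$

Here $\Lambda$ corresponds to $\mu$ and the two coordinates of $w_x$, so $\ell=2$ and $\kappa=1$. The labelled variables are $x_1,x_2,w_\mu$. The blocks are the pairs $(u_i,(w_u)_i)$.

Let a functional nonnegative on $C(\bar A)$ have coefficients $y_0\ge0$ and $y\ge0$ in the last two groups of rows. Its value on the generator of $u_i$ is $y_0p_i-y_i+\sum_jG_{ji}y_j\ge0$. Backward induction gives $y_i\le2y_0p_i$. So a nonzero functional has $y_0>0$.

By the choice of $p$, its two values on each block then have positive sum, and it is positive at $x_1,x_2,w_\mu$. Hence $E$ is the only nonempty closed face. It is spanned by the coordinates of $w_u$ together with any one labelled element. By Theorem 2, $M$ is a K-matrix.

Take $q_x=-r$ and $q_u=-h$. Take $q_\mu$ of polynomial length, larger than every value of $x_1+x_2+p^Tu$ that the circuit produces on $[0,1]^2$. This $q$ is feasible, as one sees by taking $x=0$ and $\mu$ large.

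In any solution, $u$ consists of the gate values at $x$, and $x=(\Phi(x)-\mu(1,1)^T)^+\in[0,1]^2$. Therefore $w_\mu>0$, so $\mu=0$ and $x=\Phi(x)$. The operations of Section 4, with the index of $x_1$ duplicated, give all larger pairs $(\ell,\kappa)$. □

Theorems 4 and 6 are lower bounds only. We have not determined whether recognition belongs to coNP for fixed $\ell,\kappa\ge3$, or whether the search problem belongs to PPAD when $\min(\ell,\kappa)\le2$.
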